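# Asymptotic Optimality of the Long-Path Bound for DAG Tasks at Every Path Profile

Claude

*Autonomous unpublished manuscript*

**Abstract**—In 2022, He et al. sharpened Graham's response time bound for a DAG task under work-conserving scheduling by using the lengths of many long paths. This paper shows that, unless P = NP, no polynomial-time analysis has a better worst-case guarantee, whatever the distribution of these lengths. Fix such a distribution and $\epsilon>0$. Among tasks that are $\epsilon$-close to it, we prove that it is NP-hard to distinguish two kinds. The first kind always finishes within a factor $1+\epsilon$ of the trivial lower bound, on every number of cores. The second kind reaches its long-path bound on every number of cores, up to a relative error $\epsilon$ in time and in cores. The result is asymptotic in the number of paths, and vertices may finish early. The same construction gives the exact approximation threshold for core allocation, $1/(1-\gamma)$, when the longest path is at most a fixed fraction $\gamma<1$ of the deadline. We also show that the limit can be bypassed if synchronization edges may be added inside vertices. One trace at worst-case execution times then yields a bound that holds on all core counts and is no larger than the long-path bound, up to a factor $1+\epsilon$ and an additive $O_\epsilon(1)$ per vertex.

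## I. Introduction

This paper asks how accurately the worst-case response time of a DAG (directed acyclic graph) task under work-conserving scheduling can be bounded in polynomial time. For a task with total workload $C$ and longest path $L$ on $m$ identical cores, this response time lies between $\max\{L,C/m\}$ and Graham's bound $L+(C-L)/m$ [1]. He et al. [2] lowered the upper end using the lengths of multiple long paths, and [3] showed how to choose the paths optimally. We call the result the *long-path bound*.

The long-path bound still discards most of the graph. It knows how long the paths are, but not how they wait for each other. One may therefore hope that a finer analysis has a better guarantee, at least for some distributions of path lengths, for some core counts, or when given extra cores.

We rule out all three possibilities, unless P = NP. We call a normalized distribution of path lengths a *profile*. At every profile, it is NP-hard to tell whether a task is essentially at the lower end $\max\{L,C/m\}$ for all $m$, or essentially at its long-path bound for all $m$ (Theorem 2). Because this covers all core counts at once, the construction also determines the best polynomial-time guarantees for core allocation and for analysis with extra cores (Corollary 2).

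The main difficulty is to build tasks that no work-conserving scheduler can run badly, on any number of cores. Our abstraction for this is the *paced task*, whose threads synchronize on widely separated time scales. The hardness proof then hides inside a paced task a way to switch the pacing off.

Pacing also has a constructive use. He et al. [2] asked whether *virtual paths*, measured from an execution, can replace knowledge of the DAG structure. We show that they can if edges may be added (Theorem 4). One set of added edges serves all core counts and all work-conserving schedulers. The bound has an additive term that is small only for coarse-grained vertices, and synchronization is assumed to take no time.

We use the model of [2], in which time is discrete and vertices may finish early. Our hardness results concern the worst case and core counts that grow with the input. They say nothing about a fixed small platform or about typical tasks.

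Section II discusses earlier work and Section III introduces the model. Section IV analyzes paced tasks. Section V proves the optimality of the long-path bound, and Section VI extends the construction to core allocation. Section VII derives the bound based on virtual paths, and Section VIII concludes.

## II. Related Work

For upper bounds, [2] introduced the long-path bound, together with the unit DAGs, generalized paths and virtual paths that we use. The requirement that the first path be a longest path was removed in [3], which computes the best paths by minimum-cost flow. Ueter et al. [4] obtained a related bound using vertex priorities. Federated scheduling [5] turns Graham's bound into a core allocation rule.

For complexity, Sun et al. [6] compute exact worst-case response times under list scheduling with an SMT solver. Marchetti-Spaccamela et al. [7] prove hardness for conditional DAGs, whereas our tasks have no branches. Svensson [8] proves conditional hardness of approximating the *shortest* schedule, whereas we study the longest work-conserving one. None of these results concerns a prescribed profile or all core counts simultaneously.

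For modifying a task, He, Guan and Lv [9] proposed adding edges to lengthen paths and so reduce the long-path bound. We borrow the idea of adding edges but use them differently. The value we attain is the fluid form of Brent's step-by-step simulation [10], which ordinarily requires control of the scheduler.

Our reduction starts from Label Cover [11], [12]. Its first step, Lemma 6, is in the style of set cover reductions [13] and of red-blue covering [14].

## III. Preliminary

### A. Task Model

A task is a DAG $G=(V,E)$ in which each vertex has a positive integer worst-case execution time (WCET). We write $C$ for the sum of all WCETs and $L$ for the length of the longest path. A *generalized path* is a sequence of vertices in which each is an ancestor of the next. Let $vol_j(G)$ be the largest total WCET covered by at most $j$ disjoint generalized paths.

In a *unit DAG* every WCET is 1. As in [2], we identify a task with the unit DAG obtained by replacing each vertex with a path of unit vertices.

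### B. Runtime Behavior

Time is divided into units $t=1,2,\ldots$. A unit vertex either executes for one time unit or is *skipped*. A skipped vertex finishes as soon as its predecessors have finished, which models early completion. "At $t$" means at the start of unit $t$, after all such instantaneous completions.

A vertex is *eligible* if it is unfinished and all its predecessors have finished. In each unit, a work-conserving scheduler executes $m$ eligible vertices, or all of them if there are fewer. Let $R_m(G)$ be the largest response time over all such *execution sequences*. Clearly $R_m(G)\ge\max\{L,C/m\}$.

**Lemma 1.** Call a sequence $E_1,\ldots,E_T$ of disjoint nonempty vertex sets of a unit DAG *$m$-admissible* if:

- (a) whenever $u\in E_t$ is an ancestor of $v\in E_{t'}$, we have $t<t'$;
- (b) whenever $|E_t|<m$, every vertex in a later set has an ancestor in $E_t$.

Then $R_m(G)$ is the largest length of an $m$-admissible sequence. In particular, $R_m(G)$ is nonincreasing in $m$.

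*Proof.* The sets executed in an execution sequence satisfy (a). If $|E_t|<m$, then $E_t$ contains every eligible vertex. A vertex that executes later is unfinished but not eligible at $t$, so it has an eligible ancestor. This gives (b).

Conversely, take an admissible sequence and shrink each set with more than $m$ vertices to exactly $m$. Both conditions remain true. Execute $E_t$ in unit $t$ and skip all other vertices. The execution respects the edges by (a) and is work-conserving by (b). Finally, an $(m+1)$-admissible sequence is also $m$-admissible. ∎

### C. The Long-Path Bound

**Theorem 1 (Long-Path Bound [2], [3]).** For every task $G$ and every $m$,

$$R_m(G)\le LP_m(G):=L+\min_{0\le j<m}\frac{C-vol_{j+1}(G)}{m-j}.\tag{1}$$

The value $LP_m(G)$ is computable in polynomial time.

The term $j=0$ is Graham's bound.

**Example 1.** Let $G$ consist of $w$ independent paths of length $L$, and let $m=w-1$. Then $LP_m(G)=2L$, which is attained by postponing one path until the others finish. The lower bound $\max\{L,C/m\}$ is only $Lw/(w-1)$. Adding a barrier after every step does not help, since each step then takes two time units.

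**Definition 1 (Profile).** A *profile* is a list $\beta=(\beta_1,\ldots,\beta_q)$ of rationals in $(0,1]$. A task is *$\epsilon$-close* to $\beta$ if, for some positive integer $K$,

$$|vol_j(G)-A_j|\le\epsilon KL\quad\text{for all }j\ge1.$$

Here $A_j$ is the sum of the $j$ largest entries of the list containing $K$ copies of each $\beta_iL$, or of all entries if $j>Kq$.

A profile thus prescribes, up to scaling and a small error, all the information that (1) uses.

## IV. Response Time Analysis of Paced Tasks

### A. Paced Task

Fix an integer $r\ge2$ and let $\ell_j=r^j$. A *$j$-interval* is a set of the form $\{i\ell_j+1,\ldots,(i+1)\ell_j\}$ with $i\ge0$.

**Definition 2 (Paced Task).** A unit DAG is *paced* if it has the following structure.

1. Every vertex has a *level* in $\{1,\ldots,L\}$, where $L$ is a multiple of $\ell_{r+1}$. Levels strictly increase along edges.
2. The vertices are partitioned into paths, namely $\kappa$ *control paths* and some *threads*. The levels of a thread form a union of $(r+1)$-intervals. Its part in one of these intervals is a *run*.
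3. Each thread has a *class* $j\in\{1,\ldots,r\}$. Its nonempty parts in the $j$-intervals are its *chunks*, and the first vertex of a chunk is its *head*. The only predecessor of any other vertex of the chunk is the previous vertex of the thread.
4. The threads are grouped into *teams*. For each team and class, the number of vertices is the same on every level. Each level has $w\ge1$ thread vertices in total, at most $\lceil w/r\rceil$ of them in any one class.

In both of our applications, the number of levels $L$ is also the length of the longest path.

Consider an execution sequence on $m$ cores with response time $R$. A unit is *contended* if more than $m$ vertices are eligible at its start, and *free* otherwise. In a free unit, every eligible vertex executes. Let $g(t)$ be the lowest level of an unfinished vertex at $t$.

**Definition 3 (Clocks).** Give each team a nondecreasing integer function $\phi$ with $1\le\phi(t)\le g(t)+\Delta$. A chunk of the team is *released* at $t$ if the level of its head is at most $\phi(t)$. A thread is *active* if it has an unfinished vertex in a released chunk. These functions are *$(\Delta,h)$-clocks* if the following hold.

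- (C1) No vertex of an unreleased chunk is eligible or finished.
- (C2) If unit $t<R$ is free, then $\phi(t+1)>\phi(t)$ for every team.
- (C3) At every $t$, all but at most $h$ of the active threads contain an eligible vertex.

**Method Overview.** Cores can be idle only in free units. Look at a free unit that comes $d$ units after the last contended one. Threads with chunks shorter than $d$ have received new work in the meantime. Threads with chunks much longer than $d$ have rarely run out of work. So essentially only one class can be missing, and one class is a $1/r$ fraction of the task.

### B. Analysis on an Execution Sequence

Fix an execution sequence with $(\Delta,h)$-clocks on $m\le w$ cores. Call a free unit $t$ *regular* if $t>\ell_r$ and $g(t)\le L-\Delta$.

**Lemma 2.** There are at most $L$ free units, and at most $\Delta+\ell_r$ of them are not regular.

*Proof.* Every unfinished vertex on level $g(t)$ is eligible. Hence $g$ strictly increases after each free unit, and both claims follow. ∎

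**Definition 4 (Excused Thread).** A thread of class $j$ is *excused* at $t>\ell_r$ if one of the following holds.

- (E1) One of its chunks is finished at $t$ but was not released at $t-\ell_j$.
- (E2) $j\ge2$, and one of its chunks finished at the end of one of the units $t-\ell_{j-1},\ldots,t-1$.
- (E3) One of its runs finished at the end of one of the units $t-\ell_r,\ldots,t-1$.

Let $X(t)$ be the number of threads excused at $t$, and let $S$ be the total number of skipped vertices.

**Lemma 3.** $\sum_tX(t)\le S+2wL/r$.

*Proof.* Consider a chunk of class $j$ that is first released at $t_1$ and of which $e$ vertices execute. By (C1), it can be finished at $t$ only if $t\ge t_1+e$. Condition (E1) also requires $t<t_1+\ell_j$. So the chunk causes (E1) at most $\ell_j-e$ times, which is its number of skipped vertices. Hence (E1) contributes at most $S$.

A chunk of class $j$ has $\ell_j$ vertices and causes (E2) at most $\ell_j/r$ times. A run has $\ell_{r+1}$ vertices and causes (E3) at most $\ell_{r+1}/r$ times. There are $wL$ thread vertices, so (E2) and (E3) each contribute at most $wL/r$. ∎

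**Lemma 4.** In a regular unit $t$, at least $m-w/r-\kappa-h-X(t)$ vertices execute.

*Proof.* Call a thread *current* if it has a vertex on level $\phi(t)$, where $\phi$ is the clock of its team. Since $\phi(t)\le g(t)+\Delta\le L$, there are exactly $w$ current threads, at most $\lceil w/r\rceil$ of them in each class. Let $d\le t$ be the largest integer such that the units $t-d+1,\ldots,t$ are all free.

We first claim that a current thread of class $j$ with $\ell_j<d$ is active or excused. By (C2), $\phi(t)\ge\phi(t-\ell_j)+\ell_j$. The head of the chunk containing level $\phi(t)$ lies above level $\phi(t)-\ell_j$. So this chunk is released at $t$ but was not released at $t-\ell_j$. If it is unfinished, the thread is active, and otherwise (E1) holds.

There are now two cases.

1. *$d>\ell_r$.* By the claim, at least $w-X(t)\ge m-X(t)$ threads are active.

2. *$d\le\ell_r$.* As $t>\ell_r$, the unit $t-d$ exists and is contended. A path contains at most one eligible vertex, so at least $m+1-\kappa$ threads contain an eligible vertex at $t-d$. Let $j$ be the least class with $\ell_j\ge d$.

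   Take one of these threads that is not active at $t$, and let $v$ be its eligible vertex at $t-d$. The chunk of $v$ was released by (C1). It therefore finished at the end of one of the units $t-d,\ldots,t-1$.

   - If the thread is not current, each of its runs lies entirely below or entirely above $\phi(t)$. So the whole run of $v$ is released and finished in the same window, and (E3) holds.
   - If it is current and its class is below $j$, it is excused by the claim.
   - If it is current and its class is $i>j$, then $d\le\ell_{i-1}$ and (E2) holds.

   Only the current threads of class $j$ remain. Hence the number of active threads is at least

   $$m+1-\kappa-\lceil w/r\rceil-X(t)\ \ge\ m-\kappa-w/r-X(t).$$

In both cases, (C3) shows that all but $h$ active threads contain an eligible vertex. These vertices execute because $t$ is free. ∎

### C. Bound for the Paced Task

**Lemma 5.** If every execution sequence of a paced task $G$ has $(\Delta,h)$-clocks, then for every $m\ge1$,

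$$R_m(G)\le\Big(1+\frac3r+\frac{2\kappa+h}{w}\Big)\max\Big\{L,\frac{wL}{m}\Big\}+\Delta+\ell_r.\tag{2}$$

*Proof.* First let $m\le w$. The product $mR$ equals the executed workload plus the idle core time. The executed workload is at most $(w+\kappa)L-S$. No core is idle in a contended unit. By Lemmas 2–4, the idle core time is at most

$$m(\Delta+\ell_r)+L\Big(\frac wr+\kappa+h\Big)+S+\frac{2wL}{r}.$$

Adding the two terms and dividing by $m$ gives (2). For $m>w$, Lemma 1 gives $R_m(G)\le R_w(G)$. ∎

## V. Optimality of the Long-Path Bound

We say that it is *NP-hard to distinguish* property (A) from property (B) if a polynomial-time reduction maps unsatisfiable formulas to instances with (A) and satisfiable formulas to instances with (B).

### A. Pair Systems

**Definition 5 (Pair System).** A *pair system* consists of a finite nonempty set $Z$ and a list of pairs $(P_x,Q_x)$, $x=1,\ldots,s$, of subsets of $Z$. A set $U\subseteq Z$ *separates* pair $x$ if it meets $P_x$ and is disjoint from $Q_x$.

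We use the following consequence of the PCP theorem [11] and parallel repetition [12]. A Label Cover instance is a bipartite graph with sides $V_1,V_2$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the vertices by $\Sigma$ satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. For every $\eta>0$, there is a finite $\Sigma$ for which it is NP-hard to distinguish "every labeling satisfies at most an $\eta$ fraction of the edges" from "some labeling satisfies all edges".

**Lemma 6.** For every $\delta\in(0,1)$, it is NP-hard to distinguish the following cases for pair systems with $|Z|\le\delta s$.

- (A) Every set separates at most $\delta s$ pairs.
- (B) Some set separates at least $(1-\delta)s$ pairs.

*Proof.* Let $N=\lceil1/\delta\rceil$, and take a Label Cover instance with $\eta=\delta/N$. Put $Z=V_1\times\Sigma$. For each edge $(u,v)$ and each map $\chi:\Sigma\to\{1,\ldots,N\}$, create the pair

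$$P=\{u\}\times\Sigma,\qquad Q=\{(u',\sigma):(u',v)\text{ is an edge and }\chi(\pi_{(u',v)}(\sigma))=1\}.$$

Suppose a labeling satisfies all edges, and let $U$ consist of the vertices of $V_1$ with their labels. Then $U$ separates the pair exactly when $\chi$ does not map the label of $v$ to 1. This holds for a fraction $1-1/N\ge1-\delta$ of the pairs.

Conversely, take any $U\subseteq Z$. For $v\in V_2$, let

$$\Lambda(v)=\{\pi_{(u',v)}(\sigma):(u',\sigma)\in U\text{ and }(u',v)\text{ is an edge}\}.$$

Label each $u\in V_1$ by some $\sigma$ with $(u,\sigma)\in U$, and each $v\in V_2$ by a uniformly random element of $\Lambda(v)$. Where there is no such label, choose arbitrarily.

If $U$ misses $\{u\}\times\Sigma$, it separates no pair of the edge $(u,v)$. Otherwise it separates a fraction $(1-1/N)^{|\Lambda(v)|}\le N/|\Lambda(v)|$ of them, and the random labeling satisfies that edge with probability $1/|\Lambda(v)|$. Averaging over the edges, $U$ separates at most a fraction $N\eta=\delta$ of the pairs when the instance has value at most $\eta$.

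Finally, repeat all pairs equally often until $|Z|\le\delta s$. ∎

### B. Constructing the Task

Fix a profile $\beta$ and a rational $\epsilon\in(0,1)$. Let $b=\sum_i\beta_i$, and let $\nu$ be a common denominator of the $\beta_i$. Define the constants

$$r=k=\lceil12/\epsilon\rceil,\qquad\delta=\frac{\epsilon^2b}{12q},\qquad\Delta=\nu\ell_{r+1},\qquad L=k\Delta.$$

The levels $1,\ldots,L$ are divided into $k$ consecutive *periods* of $\Delta$ levels each. Given a pair system from Lemma 6, put

$$\kappa=|Z|,\qquad K=\nu rs,\qquad w=Kb.$$

Since $\nu b\ge1$, we have $\kappa\le\delta s\le\delta\min\{K,w\}$.

**Control paths.** Each $z\in Z$ gives a path $z^1,\ldots,z^L$, with $z^a$ on level $a$.

**Threads.** Each pair $x$ gives a team. The team has one thread for every class $j\in\{1,\ldots,r\}$, index $i\in\{1,\ldots,q\}$ and shift $y\in\{0,\ldots,\nu-1\}$. This thread occupies the $p$-th $(r+1)$-interval exactly when $(p+y)\bmod\nu<\nu\beta_i$. Its vertices are joined in order of level.

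There are thus $K$ threads of each index $i$, and each has $\beta_i\Delta$ vertices in every period. On every level, each team has $\nu b$ vertices of each class.

**Further edges.** We add three kinds of edges.

1. *Long edges.* Every control vertex and every head on level $a$ receives an edge from every vertex on a level below $a-\Delta$.
2. *Pacing edges.* Every head of team $x$ on level $a>1$ receives an edge from $z^{a-1}$, for each $z\in Q_x$.
3. *Holding edges.* Every head of team $x$ in period $i+1$, where $i\ge1$, receives an edge from $z^{i\Delta}$, for each $z\in P_x$.

Call the resulting unit DAG $G$. It is constructed in polynomial time.

Intuitively, the pacing edges release the work of a team gradually. If the control paths in $Q_x$ are skipped while one in $P_x$ executes, the pacing disappears, and the holding edges release a whole period of work at once.

**Lemma 7.** The task $G$ is paced, its longest path has length $L$, and $wL\le C\le(1+\delta)wL$. It is $\epsilon$-close to $\beta$.

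*Proof.* The first three claims follow from the construction. The $j$ longest threads give $vol_j(G)\ge A_j$.

No edge within a period leaves a thread, and levels increase along edges. So a generalized path meets at most one thread in each period. Therefore $j$ generalized paths cover at most $A_j/k$ thread vertices per period. They also cover at most $\kappa L\le\epsilon KL$ control vertices. Hence $vol_j(G)\le A_j+\epsilon KL$. ∎

### C. Response Time in the Two Cases

**Lemma 8.** In case (A) of Lemma 6, $R_m(G)\le(1+\epsilon)\max\{L,C/m\}$ for every $m$.

*Proof.* Fix an execution sequence. Let $g_z(t)$ be the lowest unfinished level of control path $z$, or $\infty$ if that path has finished. Give team $x$ the function

$$\phi_x(t)=\min\Big\{g(t)+\Delta,\ \min_{z\in Q_x}g_z(t)\Big\}.$$

We show that these are $(\Delta,h)$-clocks with $h=\delta qK$.

A head of team $x$ on level $a$ has $a\le\phi_x(t)$ exactly when the sources of all its long and pacing edges have finished. This gives (C1).

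Let $t<R$ be free. Then $g(t+1)>g(t)$. A control path with $g_z(t)\le g(t)+\Delta$ contains an eligible vertex, so it advances. Every other control path already has $g_z(t)>\phi_x(t)$. This gives (C2).

For (C3), suppose an active thread of team $x$ contains no eligible vertex. Its first unfinished vertex is then a head on some level $a\le\phi_x(t)$. That head waits for a holding edge from $z^{i\Delta}$ with $z\in P_x$. Hence

$$g(t)\le g_z(t)\le i\Delta<a\le g(t)+\Delta.$$

Only one multiple $i\Delta$ lies in $[g(t),g(t)+\Delta)$. So the set

$$U=\{z'\in Z:g_{z'}(t)\le i\Delta\}$$

depends on $t$ but not on $x$. It meets $P_x$. It is disjoint from $Q_x$, because $\phi_x(t)\ge a>i\Delta$. Thus $U$ separates pair $x$.

In case (A) this happens for at most $\delta s$ teams. Together they contain at most $\delta s\cdot rq\nu=h$ threads, which gives (C3).

Now apply Lemma 5. We have $3/r\le\epsilon/4$, $2\kappa/w\le\epsilon/6$, $h/w\le\epsilon/12$ and $\Delta+\ell_r\le2L/k\le\epsilon L/6$. Since $wL\le C$, the claim follows. ∎

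**Lemma 9.** In case (B) of Lemma 6, let $m\ge1$ and $f\ge0$ be integers with

$$(1-\delta)K\sum_{i=1}^q\min\{\beta_i\Delta,f\}\ge mf.\tag{3}$$

Then $R_m(G)\ge L+kf$.

*Proof.* Let $U$ separate at least $(1-\delta)s$ pairs. Call a thread *selected* if $U$ separates the pair of its team. At least $(1-\delta)K$ threads of each index are selected. We build an $m$-admissible sequence in which each period, in order, contributes two groups of sets.

- *First, $f$ thread sets.* From each selected thread of index $i$, take its first $\min\{\beta_i\Delta,f\}$ vertices in the period. Distribute them cyclically over the $f$ sets, one thread after another, as in the wrap-around rule [15]. No set receives two vertices of one thread. By (3), each set receives at least $m$ vertices. Within each thread, rearrange the vertices among the sets it received so that they appear in order of level.
- *Then, $\Delta$ control sets.* These are $\{z^a:z\in U\}$ for the levels $a$ of the period, in increasing order.

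For condition (a), it suffices to compare vertices of the same period. Within its period, a control vertex has ancestors only on its own path. A selected thread vertex of team $x$ has ancestors only on its own thread and on control paths in $Q_x$. The latter paths do not occur in the sequence, since $U\cap Q_x=\varnothing$. So (a) holds.

Only control sets can have fewer than $m$ vertices. Consider the control set of level $a$. Each later control vertex has an ancestor in it. Each later thread vertex lies in a period $i+1$ with $i\Delta\ge a$. The head of its chunk has a holding edge from $z^{i\Delta}$ for some $z\in U\cap P_x$, so $z^a$ is an ancestor of that vertex. Hence (b) holds.

The sequence has length $k(f+\Delta)=L+kf$, and Lemma 1 completes the proof. ∎

### D. The Optimality Theorem

**Theorem 2.** For every profile $\beta$ and every rational $\epsilon\in(0,1)$, it is NP-hard to distinguish the following cases for unit DAGs that are $\epsilon$-close to $\beta$.

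- (A) For every $m\ge1$, $\ R_m(G)\le(1+\epsilon)\max\{L,C/m\}$.
- (B) For every $m\ge1$, $\ R_m(G)\ge(1-\epsilon)\,LP_{\lceil(1+\epsilon)m\rceil}(G)$.

*Proof.* By Lemmas 6–8, it remains to derive (B) from case (B) of Lemma 6. Fix $m$ and let $M=\lceil(1+\epsilon)m\rceil$.

If $m\le\epsilon w$, then $L\le\epsilon C/m$. Therefore

$$LP_M(G)\le L+C/m\le(1+\epsilon)C/m\le(1+\epsilon)R_m(G),$$

which implies (B).

Now let $m>\epsilon w$. Then $\kappa\le\delta w\le\epsilon m/12$ and $\delta\le\epsilon/12$, so

$$(1-\delta)(M-\kappa)\ge m.\tag{4}$$

Let $\tau_j$ be the total length of all threads except the $j$ longest, and put

$$T=\min_{0\le j<M-\kappa}\frac{\tau_j}{M-\kappa-j}.$$

The control paths and the $j$ longest threads form at most $\kappa+j$ disjoint paths that leave workload $\tau_j$ uncovered. Thus (1) gives $LP_M(G)\le L+T$.

By the definition of $T$, every $y\in[0,T]$ satisfies

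$$K\sum_i\min\{\beta_iL,y\}=\min_{j\ge0}\,(jy+\tau_j)\ge(M-\kappa)\,y.$$

Take $f=\lfloor T/k\rfloor$ and $y=kf$. Dividing by $k$ and using (4) yields (3). By Lemma 9, and since $k=L/\Delta\le\epsilon L$,

$$R_m(G)\ge L+T-k\ge(1-\epsilon)LP_M(G).\qquad∎$$

**Corollary 1.** Suppose P $\ne$ NP, and let $B(G,m)\ge R_m(G)$ be any bound computable in polynomial time. For every profile $\beta$ and rational $\epsilon\in(0,1)$, there is a unit DAG $G$, $\epsilon$-close to $\beta$, such that for all $m$,

$$R_m(G)\le(1+\epsilon)\max\{L,C/m\}\quad\text{and}\quad B(G,m)\ge(1-\epsilon)LP_{\lceil(1+\epsilon)m\rceil}(G).$$

*Proof.* Otherwise, every task in case (A) of Theorem 2 violates the second inequality for some $m$. This $m$ is below $|V|$, since $LP_m(G)=L$ for $m\ge|V|$. No task in case (B) violates the inequality, because $B$ is safe. Testing all $m<|V|$ would therefore decide satisfiability in polynomial time. ∎

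The long-path bound is always within a factor $LP_m(G)/\max\{L,C/m\}$ of the true response time. Corollary 1 says that, up to $\epsilon$ in time and cores, no efficient bound has a better guarantee at any profile.

The same proof covers bounds certified by a polynomial-size witness that can be checked in polynomial time, such as a cleverly chosen family of paths. In that case the assumption is NP $\ne$ coNP, since the witness would certify unsatisfiability.

## VI. Extension to Core Allocation

For a profile of many short paths, the long-path bound approaches Graham's bound.

**Theorem 3.** For every rational $\epsilon\in(0,1)$, it is NP-hard to distinguish the following cases for unit DAGs with $L\ge1/\epsilon$ and $C\ge L/\epsilon$.

- (A) For every $m\ge1$, $\ R_m(G)\le(1+\epsilon)\max\{L,C/m\}$.
- (B) For every $m\ge1$, $\ R_m(G)\ge(1-\epsilon)(L+C/m)$.

*Proof.* Use the construction with $q=\lceil4/\epsilon\rceil$ and all $\beta_i=1/q$. Then $w=K$, and both $L$ and $C/L$ are at least $r\ge1/\epsilon$. Case (A) is Lemma 8.

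In case (B), suppose first that $m\le(1-\delta)Kq$. Then $f=\lfloor(1-\delta)K\Delta/m\rfloor$ satisfies (3). Lemmas 7 and 9 give

$$R_m(G)\ge L-k+(1-\delta)KL/m\ge(1-\epsilon)(L+C/m).$$

For larger $m$ we have $C/m\le\epsilon L$, and $R_m(G)\ge L$ suffices. ∎

Given a deadline $D\ge L$, let $m^*$ be the least $m$ with $R_m(G)\le D$. Federated scheduling [5] allocates $\lceil(C-L)/(D-L)\rceil$ cores to a heavy task, meaning one with $C\ge D$, when $D>L$.

**Corollary 2.** Suppose P $\ne$ NP.

1. Fix a rational $\gamma\in(0,1)$ and consider heavy tasks with $L\le\gamma D$. Federated scheduling allocates at most $\lceil m^*/(1-\gamma)\rceil$ cores. For $\rho<1/(1-\gamma)$, no polynomial-time algorithm always finds a safe allocation of at most $\rho m^*+O(1)$ cores.
2. Fix a rational $\alpha\ge1$. Graham's bound on $\lceil\alpha m\rceil$ cores is at most $(1+1/\alpha)R_m(G)$. For $\rho<1+1/\alpha$, no polynomial-time algorithm always returns a value between $R_{\lceil\alpha m\rceil}(G)$ and $\rho R_m(G)$.

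*Proof.* Both upper bounds follow from $R_m(G)\ge\max\{L,C/m\}$. For part 1, this gives $m^*\ge C/D$, while $D-L\ge(1-\gamma)D$.

For the lower bound in part 1, apply Theorem 3 with $(1+\epsilon)\gamma\le1$, and set $D=\lceil L/\gamma\rceil$. The two cases give, respectively,

$$m^*\le\Big\lceil\frac{(1+\epsilon)C}{D}\Big\rceil\qquad\text{and}\qquad m^*\ge\frac{(1-\epsilon)C}{D-(1-\epsilon)L}.$$

As $\epsilon\to0$, we have $L/D\to\gamma$ and $C/D\to\infty$. So the tasks are heavy, both thresholds tend to infinity, and their ratio tends to $1/(1-\gamma)$. For small enough $\epsilon$, the assumed algorithm would distinguish the cases.

For part 2, take $m=\lceil C/L\rceil$. In case (A), $R_m(G)\le(1+\epsilon)L$. In case (B), $\lceil\alpha m\rceil\le\alpha(1+2\epsilon)C/L$, so

$$R_{\lceil\alpha m\rceil}(G)\ge(1-\epsilon)\Big(1+\frac1{\alpha(1+2\epsilon)}\Big)L.$$

Again, a small enough $\epsilon$ separates the cases. ∎

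## VII. Bounding the Response Time Using Virtual Paths

The preceding limits apply to a task that must be analyzed as given. We now allow edges to be added to its unit DAG.

A *trace* is a non-preemptive, work-conserving execution on any number of cores in which every vertex runs for its WCET. Let it have length $T$, with $p(t)$ vertices executing in unit $t$. Move these vertices to the lowest-numbered cores in each unit. The workload $\omega_i$ on core $i\ge0$ is then a virtual path in the sense of [2], of length $len(\omega_i)=|\{t:p(t)>i\}|$. Define

$$VP_m:=T+\frac{C-\sum_{i=0}^{m-1}len(\omega_i)}{m}=\sum_{t=1}^T\max\Big\{1,\frac{p(t)}m\Big\}.\tag{5}$$

**Theorem 4.** Let $G$ be a task with $n$ vertices, and let $r\ge2$ be an integer. From a trace of $G$ alone, one can compute edges whose addition to the unit DAG yields a task $G'$ with

$$R_m(G')\le\Big(1+\frac3r\Big)VP_m+4n\,r^{r+1}\qquad\text{for every }m\ge1.$$

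For fixed $r$, the computation takes time polynomial in $C$.

*Proof.* Cut the trace at all start and finish times of vertices. This gives at most $2n$ intervals, in each of which the set of executing vertices is constant. Cut each interval once more into a *main piece*, whose length is a multiple of $\ell_{r+1}$, and a *remainder* shorter than $\ell_{r+1}$. Discard empty pieces.

A piece of length $T'$ in which $w$ vertices execute consists of $w$ disjoint paths of $T'$ unit vertices. Add edges from the ends of all its paths to the starts of all paths in the next piece. These edges imply every original edge between different vertices. The pieces now execute one after another, so $R_m(G')$ is at most the sum of their worst-case response times.

By Graham's bound, a remainder takes at most $\max\{T',wT'/m\}+\ell_{r+1}$.

In a main piece, regard the $w$ paths as the threads of a single team. Number their levels from 1 to $T'$, and distribute them evenly over the $r$ classes. To each head on level $a>1$, add edges from all vertices on level $a-1$. The piece is now paced, with $\kappa=0$.

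A head on level $a$ has all its predecessors finished exactly when $a\le g(t)$. So $\phi=g$ satisfies (C1), and it satisfies (C3) with $h=0$. It satisfies (C2) by the proof of Lemma 2. Thus it is a $(0,0)$-clock, and Lemma 5 bounds the response time of the piece by

$$(1+3/r)\max\{T',wT'/m\}+\ell_r.$$

Summing over the pieces and using (5) proves the theorem. ∎

**Corollary 3.** If the trace uses enough cores that no vertex waits, then $VP_m\le LP_m(G)$ for every $m$.

*Proof.* In this case $T=L$. For $j<m$, any $j+1$ generalized paths cover at most $\min\{p(t),m\}$ of the workload executed in unit $t$. Hence $vol_{j+1}(G)\le\sum_{i<m}len(\omega_i)$. Comparing (5) with each term of (1) gives the claim. ∎

**Example 2.** For the task in Example 1 and such a trace, $VP_m=\max\{L,wL/m\}$. When $L$ is large compared with $w\,r^{r+1}$, the added edges bring every work-conserving scheduler within a factor of about $1+3/r$ of the optimum, on all core counts at once. At $m=w-1$, the worst-case response time falls from $2L$ to at most about $(1+3/r)Lw/(w-1)$.

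## VIII. Conclusion

We showed that, unless P = NP, the long-path bound has asymptotically the best polynomial-time guarantee at every path profile, simultaneously for all core counts. The construction also fixes the approximation thresholds for core allocation at each ratio $L/D<1$ and for analysis with extra cores. When edges may be added to a coarse-grained task, pacing turns measured virtual paths into a safe bound for every platform size.

Two questions remain open here. Our lower bound on the response time uses early completion, and we have not treated vertices that always run for exactly their WCETs. The additive term in Theorem 4 grows as $(1/\epsilon)^{O(1/\epsilon)}$ per vertex for accuracy $\epsilon$, and a much smaller term would be needed for practical use.

## References

[1] R. L. Graham, "Bounds on multiprocessing timing anomalies," *SIAM J. Appl. Math.*, 1969.

[2] Q. He, N. Guan, M. Lv, X. Jiang, and W. Chang, "Bounding the response time of DAG tasks using long paths," *RTSS*, 2022. arXiv:2211.08800.

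[3] Q. He, N. Guan, S. Zhao, and M. Lv, "Multi-path bound for DAG tasks," arXiv:2310.15471.

[4] N. Ueter, M. Günzel, G. von der Brüggen, and J.-J. Chen, "Parallel path progression DAG scheduling," arXiv:2208.11830.

[5] J. Li, J.-J. Chen, K. Agrawal, C. Lu, C. Gill, and A. Saifullah, "Analysis of federated and global scheduling for parallel real-time tasks," *ECRTS*, 2014.

[6] J. Sun, F. Li, N. Guan, W. Zhu, M. Xiang, Z. Guo, and W. Yi, "On computing exact WCRT for DAG tasks," *DAC*, 2020.

[7] A. Marchetti-Spaccamela, N. Megow, J. Schlöter, M. Skutella, and L. Stougie, "On the complexity of conditional DAG scheduling in multiprocessor systems," *IPDPS*, 2020.

[8] O. Svensson, "Hardness of precedence constrained scheduling on identical machines," *SIAM J. Comput.*, 2011.

[9] Q. He, N. Guan, and M. Lv, "Longer is shorter: Making long paths to improve the worst-case response time of DAG tasks," arXiv:2307.13401.

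[10] R. P. Brent, "The parallel evaluation of general arithmetic expressions," *J. ACM*, 1974.

[11] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, 1998.

[12] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[13] C. Lund and M. Yannakakis, "On the hardness of approximating minimization problems," *J. ACM*, 1994.

[14] R. D. Carr, S. Doddi, G. Konjevod, and M. Marathe, "On the red-blue set cover problem," *SODA*, 2000.

[15] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, 1959.
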